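# A Bisection Method and a Sharp Complexity Threshold for Discretized Semilinear Elliptic Equations

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the symmetric equations $Au+g(u)=0$ obtained by discretizing semilinear elliptic boundary value problems. The matrix $A$ is symmetric and nonsingular with nonpositive off-diagonal entries, and $g$ is bounded, Lipschitz continuous and acts componentwise. The Jacobian may be singular. We show that the worst-case difficulty changes sharply with the number $k$ of negative eigenvalues of $A$. For $k\le2$, given the corresponding eigenvectors, a derivative-free nested bisection method reduces the residual to $\epsilon$ with $O(\epsilon^{-2k-2})$ function evaluations and linear solves. The constant depends on bounds for $g$, $A^{-1}$ and the negative eigenvalues, but not on the dimension. For every fixed $k\ge3$ the problem is PPAD-complete. This holds already for the seven-point Laplacian on a cubic grid with a variable potential, a fixed sigmoid nonlinearity with variable weights, polynomially bounded data and inverse polynomial $\epsilon$. Without the sign condition on $A$, hardness begins at $k=2$.

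**Key words:** Symmetric equations, elliptic boundary value problems, maximum principle, global convergence, PPAD-completeness.

**AMS Subject Classification:** 65H10, 65N22, 68Q17

## 1 Introduction

We are concerned with the system

$$F(u)=Au+g(u)=0,\qquad u\in R^n, \tag{1.1}$$

where $A$ is symmetric and nonsingular, and $g(u)=(g_1(u_1),\dots,g_n(u_n))$ is bounded and Lipschitz continuous. The number $k$ of negative eigenvalues of $A$ will be called the *index*. The standard difference approximation of the Dirichlet problem for $-\Delta u+c(x)u+g(x,u)=0$ has this form [18, Chapter 1], and its matrix has nonpositive off-diagonal entries. Brouwer's theorem, applied to $-A^{-1}g$, shows that (1.1) has a solution. We ask when one can be computed efficiently.

Discretized elliptic problems are among the examples for which Li and Fukushima [16] designed their derivative-free DFP method for symmetric equations. They proved global and superlinear convergence when the Jacobian is Lipschitz continuous, bounded and uniformly nonsingular on a convex set containing a level set. Su, Zhang and Zhao [22] recently obtained a dimension-free complexity bound, also under uniform nonsingularity. That hypothesis forbids an eigenvalue of $A+\nabla g(u)$ to cross zero, and so it excludes many elliptic problems. Such problems are treated by the mountain pass method [7], the high-linking method [9] or the local minimax method [17]. To our knowledge, none of these comes with a polynomial worst-case bound at index two.

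Negative results are known for general saddle point problems. Bernasconi and Castiglioni [3] showed that finding an approximate stationary point of a min-max problem on a box is hard for PPAD, the class of search problems that reduce to computing Brouwer fixed points [19]. Exponential query bounds [4] and hardness for quadratic objectives [1, 5] followed. In these results the number of maximizing variables, which plays the role of $k$, grows with the instance. Hardness results in two variables [15, 23] need an accuracy that is exponentially small relative to the Lipschitz constant. None of these works concerns a fixed index at inverse polynomial accuracy.

The purpose of this paper is to locate the index at which the elliptic problem becomes hard. We first give a globally convergent derivative-free method for $k\le2$. Given the eigenvectors of the negative eigenvalues, it needs $O(\epsilon^{-2k-2})$ steps to reach residual $\epsilon$, independently of $n$. For $k=0$ it is a descent method, and for $k=1$ it is a bisection of the kind used for mountain passes [2]. The new case is $k=2$, where we need the sign condition on $A$, that is, the maximum principle.

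We then show that the method cannot be extended to any higher index unless all of PPAD is solvable in polynomial time. For each fixed $k\ge3$, the problem is PPAD-complete for the seven-point Laplacian with a variable potential and a weighted sigmoid nonlinearity, even if the coefficients, $\|A^{-1}\|$ and $1/\epsilon$ are polynomially bounded. Such an instance is specified by three numbers at each grid point. Without the sign condition we prove hardness at $k=2$. Thus the maximum principle raises the threshold by exactly one.

The next section presents the method and its analysis. Section 3 contains the tools for the reduction, and Section 4 proves the hardness theorems. Section 5 gives some closing remarks. Throughout, $\|\cdot\|$ is the Euclidean or the spectral norm, and vector inequalities are componentwise.

## 2 A Nested Bisection Method for Index at Most Two

In this section we use the following conditions.

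**Assumption A:** There are constants $M\ge m>0$ and $R>0$ with the following properties.

(i) $A$ is symmetric, and its eigenvalues $\mu_1\le\dots\le\mu_n$ satisfy $\mu_1\ge-M$ and $|\mu_i|\ge m$.

(ii) Each $g_i$ has Lipschitz constant $M$, and $\|g(u)\|\le mR$ for all $u$.

(iii) The off-diagonal entries of $A$ are nonpositive.

**Remark** No upper bound on $\mu_n$ is required. Our estimate depends only on $MR/\epsilon$, which does not change if both $g$ and the residual are measured in the discrete $L^2$ norm. It is therefore mesh independent whenever $m$, $M$ and $R$ are.

Let $e_1,\dots,e_k$ be orthonormal eigenvectors for the negative eigenvalues. Under (iii), replacing the entries of $u$ by their absolute values does not increase $u^\top Au$, so we take $e_1\ge0$. The basic step is the classical shifted iteration (see e.g. [20])

$$\Phi(u)=u-(A+2MI)^{-1}F(u)=(A+2MI)^{-1}(2Mu-g(u)). \tag{2.1}$$

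It costs one evaluation of $F$ and one solve with a fixed positive definite matrix. Put $T=\lceil54(MR/\epsilon)^2\rceil$. For $s\in[-2R,2R]^k$ define

$$u^{(0)}=\sum_{i\le k}s_ie_i,\qquad u^{(t+1)}=\Phi(u^{(t)}),\qquad Y_i(s)=e_i^\top u^{(T)}\quad(i\le k).$$

**Lemma 2.1** *Let Assumption A (i) and (ii) hold, and let $k\le2$. Then $Y$ has Lipschitz constant $3^T$, and $\pm Y_i(s)>0$ when $s_i=\pm2R$. If $|Y_i(s)|\le R$ for all $i\le k$, then $\|F(u^{(t)})\|\le\epsilon$ for some $1\le t\le T$.*

**Proof** Since $\|(A+2MI)^{-1}\|\le1/M$, the map $\Phi$ has Lipschitz constant 3. If $\pm e_i^\top u\ge2R$ with $i\le k$, then

$$\pm e_i^\top\Phi(u)\ge\frac{4MR-mR}{2M+\mu_i}\ge\frac{(4M-m)R}{2M-m}\ge2R.$$

This proves the first two assertions.

Let $f(u)=\frac12u^\top Au+\sum_i\int_0^{u_i}g_i$, so that $\nabla f=F$. Put $d=\Phi(u)-u$. From $F(u)=-(A+2MI)d$ we get

$$f(u+d)-f(u)\le F(u)^\top d+\tfrac12d^\top Ad+\tfrac M2\|d\|^2\le-M\|d\|^2 .$$

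Moreover, $F(u+d)=-2Md+g(u+d)-g(u)$ has norm at most $3M\|d\|$. Hence

$$\sum_{t=1}^T\|F(u^{(t)})\|^2\le9M\big(f(u^{(0)})-f(u^{(T)})\big). \tag{2.2}$$

We have $f(u^{(0)})\le mR\|u^{(0)}\|\le3MR^2$. Let $y$ and $x$ be the components of $u^{(T)}$ in the negative and positive spectral subspaces of $A$. If $|Y_i(s)|\le R$ for all $i$, then $\|y\|^2\le2R^2$ and

$$f(u^{(T)})\ge-\tfrac M2\|y\|^2+\tfrac m2\|x\|^2-mR(\|y\|+\|x\|)\ge-3MR^2 .$$

So the right-hand side of (2.2) is at most $54M^2R^2\le T\epsilon^2$. □

We must therefore find an approximate zero of a map with an exponentially large Lipschitz constant. In one variable, bisection does this in $O(T)$ steps. In two variables we need the following consequence of the maximum principle. It is a quantitative relative of the unordered invariant hypersurfaces of monotone dynamical systems [12].

**Lemma 2.2** *Let Assumption A hold with $k=2$. If $s_1'\ge s_1$, then*

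$$Y_1(s_1',s_2)-Y_1(s_1,s_2)\ge2^{-T}(s_1'-s_1). \tag{2.3}$$

**Proof** The matrix $A+2MI$ is positive definite with nonpositive off-diagonal entries, so its inverse is nonnegative. If $u'\ge u$, then

$$(2Mu'-g(u'))-(2Mu-g(u))\ge M(u'-u)\ge0 .$$

Hence $\Phi(u')\ge\Phi(u)$. Since $e_1\ge0$, we also have

$$e_1^\top(\Phi(u')-\Phi(u))\ge\frac{M}{2M+\mu_1}\,e_1^\top(u'-u)\ge\tfrac12e_1^\top(u'-u).$$

The two starting points differ by $(s_1'-s_1)e_1\ge0$, and induction gives (2.3). □

Monotonicity of one component in one variable allows two bisections to be nested (cf. [13]). This leads to the following method for $k=2$.

**Algorithm 1**

**Step 0.** Compute $e_1\ge0$ and $e_2$. Let $r=5T+5$, $I_2=[-2R,2R]$ and $j=0$.

**Step 1.** Let $s_2$ be the midpoint of $I_2$, and let $I_1=[-2R,2R]$. Repeat $r$ times: evaluate $Y_1(\cdot,s_2)$ at the midpoint of $I_1$, and keep the left half of $I_1$ if the value is positive and the right half otherwise. Let $s_1$ be the final midpoint.

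**Step 2.** Compute $u^{(1)},\dots,u^{(T)}$ for $s=(s_1,s_2)$. If $j=r$, return the one with the least residual.

**Step 3.** Keep the left half of $I_2$ if $Y_2(s)>0$ and the right half otherwise. Let $j:=j+1$ and go to Step 1.

For $k=1$ we omit $s_2$ and return after the first pass through Steps 1 and 2. For $k=0$ we take $T$ steps from the origin and return the best iterate.

**Theorem 2.1** *Let $k\le2$ and let Assumption A hold, where (iii) is needed only if $k=2$. Then Algorithm 1 returns a point with $\|F(u)\|\le\epsilon$ after at most*

$$T(5T+6)^k=O\big((1+MR/\epsilon)^{2k+2}\big)$$

*applications of $\Phi$. This remains true if the values of $Y$ used in the bisections have errors of at most $R2^{-r}$.*

**Proof** The count is immediate. Put $\rho=R2^{-r}$. Suppose that $h$ has Lipschitz constant $L$, that $h(-2R)\le0\le h(2R)$, and that $r$ bisection steps are made with errors of at most $\tau$ in the values. Then $h\le\tau$ at the left end of the last interval and $h\ge-\tau$ at its right end. Therefore

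$$|h|\le\tau+4L\rho\quad\text{on the last interval.} \tag{2.4}$$

In particular, Step 1 gives $|Y_1(s)|\le5\cdot3^T\rho\le R$. With Lemma 2.1 this settles $k\le1$.

Let $k=2$. By Lemmas 2.1 and 2.2, $Y_1(\cdot,s_2)$ has a unique zero $s^*(s_2)$, and $s^*$ has Lipschitz constant $6^T$. Step 1 gives $|s_1-s^*(s_2)|\le5\cdot6^T\rho$. The function $h(s_2)=Y_2(s^*(s_2),s_2)$ has Lipschitz constant $2\cdot18^T$ and the required signs at $\pm2R$, and

$$|Y_2(s)-h(s_2)|\le5\cdot18^T\rho .$$

Thus Step 3 bisects for $h$ with $\tau=6\cdot18^T\rho$. By (2.4), the final point satisfies $|Y_2(s)|\le19\cdot18^T\rho\le R$, and Lemma 2.1 applies. □

## 3 Basic Definitions and Preliminary Lemmas

Fix a Lipschitz function $\sigma:R\to[0,1]$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$, and that can be evaluated to any number of bits in polynomial time. One example is the $C^\infty$ step $\theta$, given on $(0,1)$ by

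$$\theta(t)=\Big(1+\exp\Big(\frac1t-\frac1{1-t}\Big)\Big)^{-1}.$$

It satisfies $\theta(1-t)=1-\theta(t)$ and $\theta'\ge\theta(1-\theta)$. We will also use

$$\beta(t)=\theta(2t+\tfrac32)-\theta(2t-\tfrac12),\qquad \operatorname{rd}(t)=\theta(4t-\tfrac32).$$

The function $\beta$ is even, equals 1 on $[-\frac14,\frac14]$ and vanishes outside $(-\frac34,\frac34)$. Its integer translates sum to 1. The function $\operatorname{rd}$ is Boolean and locally constant outside $[\frac38,\frac58]$. Scalar functions act on vectors componentwise.

We start from the following problem, which is PPAD-complete by Chen and Deng [6]. A Boolean circuit colors the integer points $i,j\ge0$, $i+j\le n_0$ with colors $0,1,2$, where $n_0$ is given in binary. Color 1 does not occur when $i=0$, color 2 does not occur when $j=0$, and color 0 does not occur when $i+j=n_0$. The task is to find a cell of the standard triangulation that has all three colors.

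Let $\nu$ be the length of such a Sperner instance plus a sufficiently large constant. *Polynomially bounded* means bounded by a fixed power of $\nu$. The letter $P$ denotes such a bound. It may change from line to line and may depend on parameters already fixed, but not on the parameter being chosen. A *large* parameter is a sufficiently high fixed power of $\nu$, and a *small* one is the reciprocal of such a power.

Put $N=2^{\nu+1}-2$ and $\Lambda=\{0,\dots,N\}^2$. The absolute constant $\gamma\in(0,\frac18]$ is fixed in the proof of Lemma 4.3.

**Lemma 3.1** *There is a polynomial-time computable map $v:\Lambda\to[-3,3]^2$, with a bounded number of values, such that*

(i) *$\|v(q)-v(q')\|_\infty\le\gamma$ if $\|q-q'\|_\infty\le1$;*

(ii) *$v_j(q)\le0$ if $q_j=0$, and $v_j(q)\ge0$ if $q_j=N$;*

(iii) *every $q$ with $\|v(q)\|_\infty<1$ yields a solution of the Sperner instance.*

**Proof** Extend the coloring to the whole quadrant by giving a point with $i+j>n_0$ color 1 if $i\ge j$ and color 2 otherwise. No new cell contains color 0. Assign the vectors $(-3,-3)$, $(3,0)$ and $(0,3)$ to the colors $0,1,2$, and interpolate linearly on the cells. On a cell with at most two colors, the interpolant has maximum norm at least 1. Let $v(q)$ be its value at $q/\lceil12/\gamma\rceil$. The partial derivatives of the interpolant are bounded by 6, which gives (i). The boundary colors give (ii), since $N\ge\lceil12/\gamma\rceil n_0$. □

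A point $q$ as in (iii) will be called a *target*.

We pass through saddle point problems on boxes. Each variable $z_j$ is declared *minimizing* ($J_j=1$) or *maximizing* ($J_j=-1$), and is minimizing unless we say otherwise. A point $z$ of the box is *$e$-stationary* for $f$ if, for every $j$,

$$J_j\partial_jf(z)>e\ \Rightarrow\ z_j\text{ is at its lower bound},\qquad J_j\partial_jf(z)<-e\ \Rightarrow\ z_j\text{ is at its upper bound}.$$

Our first tool is a function with an exponentially long valley. Nesterov's Chebyshev–Rosenbrock function [14] is an earlier example of such a valley. Here we also need to exclude approximate stationary points away from it.

Let $\Gamma:[0,N]\to[0,1]^\nu$ be the polygonal path for which $\Gamma(2j)$ is the reflected Gray code of $j$. It visits every vertex of the cube once, from $\Gamma(0)=0$ to $\Gamma(N)=(1,0,\dots,0)$. Define

$$d_i(x)=1-x_{i+1}+\sum_{l>i+1}x_l\quad(0\le i<\nu),\qquad d_\nu=0 .$$

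An edge of the cube in direction $i$ belongs to the path exactly when $d_i=0$ on it. Put

$$\lambda(t)=1-e^{-\nu t(1-t)},\qquad \hat d_i=d_i+\nu(\nu-i)(1-e^{-\nu d_i}),$$

and define $\varphi=\varphi_1$ by

$$\varphi_{\nu+1}=0,\qquad \varphi_i=\lambda(x_i)\hat d_i+(1-\lambda(x_i))\varphi_{i+1}. \tag{3.1}$$

Equivalently,

$$\varphi_i=\sum_{j\ge i}\lambda(x_j)\,\hat d_j\,\exp\Big(-\nu\sum_{i\le l<j}x_l(1-x_l)\Big). \tag{3.2}$$

By (3.2), the first and second derivatives of all $\varphi_i$ are polynomially bounded on the cube. Let $d_+=d_0$ and $d_-=\sum_lx_l$ be the $\ell_1$ distances to $\Gamma(N)$ and $\Gamma(0)$, and put $\hat d_\pm=d_\pm+\nu^2(1-e^{-\nu d_\pm})$.

**Lemma 3.2** *The following statements hold on $[0,1]^\nu$.*

(i) *We have $0\le\varphi\le\hat d_\pm-d_\pm$, and $\varphi$ vanishes on the path. The distance from $x$ to the path in the maximum norm is at most $\sqrt{\varphi(x)}$.*

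(ii) *If $x$ is $e$-stationary for $\varphi$ with $e\le\frac14$, then $\varphi(x)\le Pe$. If moreover $i$ is the first index with $0<x_i<1$, then $d_i(x)\le Pe$.*

**Proof** For $j>i$ we have $\hat d_j\le\nu(\nu-i)$. The weights of these functions in $\varphi_{i+1}$ sum to

$$1-\exp\Big(-\nu\sum_{l>i}x_l(1-x_l)\Big)\le1-e^{-\nu d_i}.$$

Therefore

$$0\le\varphi_{i+1}\le\hat d_i-d_i, \tag{3.3}$$

and in the same way $\varphi\le\hat d_\pm-d_\pm$. By (3.1) and (3.3),

$$\varphi_{i+1}+\lambda(x_i)d_i\le\varphi_i\le\hat d_i .$$

If $x_1,\dots,x_{i-1}$ are Boolean, then $\varphi=\varphi_i\le\hat d_i\le Pd_i$. In particular $\varphi$ vanishes on the path. We also get $\varphi\ge\sum_l\lambda(x_l)d_l$. Let $i\ge1$ be the first index with $d_i\le\sqrt\varphi$. For $l<i$ we then have $\min(x_l,1-x_l)\le\lambda(x_l)\le\sqrt\varphi$. This proves (i).

For (ii), we may assume that $x$ is not Boolean. Let $i$ be the first index with $0<x_i<1$. It suffices to bound $d_i$. Let $P_0$ be a polynomial bound for all $|\partial_l\varphi_j|$.

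Suppose first that $1-\lambda(x_i)\le1/(2P_0+2)$. For $l>i$ we have $\partial_ld_i=\pm1$ and

$$(\partial_ld_i)\,\partial_l\varphi\ge\lambda(x_i)-(1-\lambda(x_i))P_0\ge\tfrac12 .$$

Stationarity then forces $d_i=0$.

Otherwise $1-\lambda(x_i)>1/(2P_0+2)>e^{-3\nu/16}$, so that $x_i\notin[\frac14,\frac34]$. Hence

$$|\lambda'(x_i)|=\nu|1-2x_i|(1-\lambda(x_i))\ge1/P.$$

By (3.1) and (3.3), $e\ge|\partial_i\varphi|\ge|\lambda'(x_i)|d_i$. □

The next lemma shows that a large multiple of $\varphi$ acts as a constraint to the path, even at its corners.

**Lemma 3.3** *Let $x$ be $\epsilon$-stationary for $K\varphi(x)+\xi^\top x$, and suppose that $e=(\|\xi\|_\infty+\epsilon)/K$ is at most a suitable small number. Then there is $p\in[0,N]$ with $\|x-\Gamma(p)\|_\infty\le Pe$ and the following property. If $p>0$, the one-sided derivatives of $\xi^\top\Gamma$ at $p$ are not all greater than $\epsilon$. If $p<N$, they are not all less than $-\epsilon$.*

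**Proof** The point $x$ is $e$-stationary for $\varphi$. If it lies inside an edge of the path with direction $i$, then $\partial_i\varphi(x)=0$. Hence $|\xi_i|\le\epsilon$, and we take $\Gamma(p)=x$.

In every other case, $x$ is within $Pe$ of a vertex. To see this, assume that $x$ is not Boolean, and let $i$ be as in Lemma 3.2 (ii). Then $0<d_i\le Pe$. Choose $l>i$ whose term in $d_i$ is positive. The nonnegative function $\varphi_{i+1}$ vanishes where $d_i=0$, so $(\partial_ld_i)\partial_l\varphi_{i+1}\ge0$ there. At $x$ this gives

$$e\ge(\partial_ld_i)\,\partial_l\varphi\ge\lambda(x_i)-Pd_i .$$

Thus $\min(x_i,1-x_i)\le Pe$, as claimed.

Let $\Gamma(p)$ be this vertex, and put $t_l=|x_l-\Gamma_l(p)|$. If the edge from $\Gamma(p)$ in direction $l$ is not on the path, then $\partial\varphi/\partial t_l=\nu\hat d_l\ge1$ at the vertex. This derivative still exceeds $e$ at $x$, so $t_l=0$.

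The remaining variables are $t_\nu$ and, if $0<p<N$, one more variable $t_i$. On the face they span, $\varphi$ is either zero or equal to $\lambda(t_i)\hat d_i$ with $d_i=t_\nu$. So near the vertex it is nondecreasing in both variables, and it vanishes when either of them does.

Suppose that $p>0$ and that all one-sided derivatives exceed $\epsilon$. The objective has slope greater than $\epsilon$ in the variable that leads forward along the path, if there is one. That variable is therefore zero. The slope in the variable that leads backward is then less than $-\epsilon$, which contradicts stationarity. The other assertion is symmetric. □

Next we describe a class of functions that can be converted into equations of the form (1.1). A *gate* is a $C^\infty$ function of a bounded number of variables with two properties on every polynomially bounded set. Its derivatives of each fixed order, including order zero, are polynomially bounded there, and it can be evaluated there to any inverse polynomial accuracy in polynomial time.

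Functions of *depth zero* are affine functions with polynomially bounded rational coefficients. A function of depth $r+1$ is such an affine combination of polynomially many functions of depth $r$ and of gates applied to them. A function of bounded depth is *shallow*. Formula (3.2) shows that $\varphi$ is shallow, since on the cube we may replace $e^{-t}$ by the gate $\theta(t+2)e^{-t}$.

We also have to evaluate Boolean circuits of unbounded depth. The usual penalty method (see e.g. [11]) uses exponentially graded weights, which are not available here. Instead, we let an incorrect node switch off all later nodes.

**Lemma 3.4** *Let a circuit consist of polynomially many NAND nodes, numbered $1,\dots,L$ in order of evaluation. There is a smooth map $Z$ with values in $[0,1]^L$ and polynomially bounded derivatives such that $Z(\xi)$ lists the values of the nodes whenever the input $\xi$ is Boolean. There is also a shallow function $\Psi(\xi,\zeta)$ with the following property. If $\zeta\in[-1,2]^L$ is $\frac18$-stationary for $\Psi(\xi,\cdot)$, then*

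$$\Psi(\xi',\zeta')=\|\zeta'-Z(\xi')\|^2\quad\text{for all }(\xi',\zeta')\text{ near }(\xi,\zeta). \tag{3.4}$$

**Proof** Put $\tau=1-\sum_i\beta(2\xi_i-1)$ and $t_j=\theta((L+1)\tau-j)$. Where $\tau>0$, the vector $\operatorname{rd}(\xi)$ is Boolean and locally constant. There we let $Z_j$ be $t_j$ times the value of node $j$ on input $\operatorname{rd}(\xi)$. Elsewhere we let $Z_j=0$. Locally $Z_j$ equals either 0 or $t_j$, and $t_j=1$ for Boolean $\xi$. This proves the first assertion.

Let $a_j$ and $a_j'$ be the variables, among the $\xi_i$ and the $\zeta_l$ with $l<j$, that feed node $j$. Define

$$\rho_j=\zeta_j-t_j\big(1-\operatorname{rd}(a_j)\operatorname{rd}(a_j')\big),\qquad \pi_j=1-\theta\Big(\sum_{l<j}\theta(64\rho_l^2-1)\Big),$$

$$\Psi=\sum_j\big(\pi_j\rho_j^2+4(1-\pi_j)\big).$$

Note that $\rho_j^2\le4$ on the box. We show by induction on $j$ that $\rho_j=\zeta_j-Z_j$ near the given point and that $|\rho_j|\le\frac1{16}$ at it.

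If $(L+1)\tau<j$, then $t_j$ vanishes nearby and the identity is clear. Otherwise $t_l=1$ for $l<j$. Each such $\zeta_l$ is then within $\frac1{16}$ of the Boolean value of its node, and the identity follows again.

The terms of $\Psi$ with index below $j$ do not involve $\zeta_j$, and $\pi_j=1$. If $|\rho_j|>\frac14$, the later terms are locally constant. If $|\rho_j|\le\frac14$, no $\rho_l$ with $l>j$ changes under a small change of $\zeta_j$. Indeed, either $t_l=0$, or $Z_j$ is Boolean and $\operatorname{rd}$ is constant near $\zeta_j$. The later terms then depend on $\zeta_j$ only through $\pi_l$, and they are nondecreasing in $|\rho_j|$. In both cases

$$\rho_j\,\partial\Psi/\partial\zeta_j\ge2\rho_j^2 .$$

Since $Z_j\in[0,1]$, stationarity gives $|\rho_j|\le\frac1{16}$. This completes the induction. All $\pi_j$ now equal 1 nearby, which gives (3.4). □

We call $f$ *admissible* if $f(z)=E(z,Z^1(\xi^1(z)),Z^2(\xi^2(z)),\dots)$, where $E$ and the components of the $\xi^i$ are shallow, and the $Z^i$ are polynomially many maps from Lemma 3.4. The derivatives of each fixed order of such a function are polynomially bounded on polynomially bounded boxes.

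For $p\in[0,N]^2$ and $q\in\Lambda$, write $\Gamma(p)=(\Gamma(p_1),\Gamma(p_2))$ and $\beta_q(p)=\beta(p_1-q_1)\beta(p_2-q_2)$.

**Lemma 3.5** (i) *Let $a$ be a polynomial-time computable function on $\Lambda$ with values in a fixed finite set of rationals. There is an admissible $\bar a$ with $\bar a(\Gamma(p))=\sum_q\beta_q(p)a(q)$.*

(ii) *If $h$ is a gate in one variable with period 1, there is a shallow $\bar h$ with $\bar h(\Gamma(t))=h(t)$.*

**Proof** (i) By linearity we may assume that $a$ is Boolean. For $1\le i\le\nu$, put $\omega_i(x)=\beta(2x_i-1)$, and let $\xi^i(x)$ be $x$ with its $i$th entry replaced by 0. Put $\omega_0=1-\sum_{i\ge1}\omega_i$ and $\xi^0(x)=\operatorname{rd}(x)$.

At $x=\Gamma(t)$, the nonzero numbers $\omega_i(x)$ are exactly the nonzero numbers $\beta(t-l)$ with $l$ an integer. An even $l$ corresponds to $i=0$, and an odd $l$ to the direction of its edge. For each of them $\xi^i(x)$ is Boolean, and $l$ can be computed from $i$ and $\xi^i(x)$. Hence there are circuits $C_{ij}$ of polynomial size such that, at $(x,x')=\Gamma(p)$,

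$$\sum_q\beta_q(p)a(q)=\sum_{i,j=0}^\nu\omega_i(x)\omega_j(x')\,C_{ij}(\xi^i(x),\xi^j(x')),$$

where terms of weight zero are omitted. We obtain $\bar a$ by replacing each $C_{ij}$ with the output component of its map $Z$.

(ii) The Gray code of $j$ has the parity of $j$, and the next edge has direction $\nu$ exactly when $j$ is even. So at $x=\Gamma(t)$ we have

$$\cos\frac{\pi t}2=\cos\Big(\pi\sum_lx_l\Big),\qquad \sin\frac{\pi t}2=\sin\pi x_\nu-\sum_{l<\nu}\sin\pi x_l .$$

Apply to these two shallow functions the gate whose value at $(\rho\cos\frac{\pi t}2,\rho\sin\frac{\pi t}2)$, $\rho\ge0$, is $\theta(2\rho-1)h(t)$. □

A *tame system of index $k$* is a problem

$$\text{find }u\text{ with}\quad\|Bu+D\sigma(u)-b\|\le\epsilon \tag{3.5}$$

with rational data, where $B$ is symmetric and nonsingular with $k$ negative eigenvalues and $D$ is diagonal. We require the dimension, the entries, $\|B^{-1}\|$ and $1/\epsilon$ to be polynomially bounded.

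**Lemma 3.6** *Let $f$ be admissible on a polynomially bounded rational box with $k$ maximizing variables, and let $1/\epsilon$ be polynomially bounded. Then finding an $\epsilon$-stationary point of $f$ reduces in polynomial time to a tame system of index $k$.*

**Proof** We begin with a substitution rule. Suppose that $f(z)=E(z,Z(z))$, where $E$ and $Z$ have polynomially bounded first and second derivatives. Introduce minimizing variables $\zeta$ in a box that contains the range of $Z$ with a margin of 1. Suppose that $\Psi(z,\zeta)$ equals $\|\zeta-Z(z)\|^2$ near every point at which $\zeta$ is $\frac18$-stationary for $\Psi(z,\cdot)$.

Let $(z,\zeta)$ be $\epsilon'$-stationary for $\tilde f=E+K\Psi$, with $K$ large and $\epsilon'$ small. Then $\zeta$ is $(P/K)$-stationary for $\Psi(z,\cdot)$. So the quadratic expression for $\Psi$ is valid, $\|\zeta-Z(z)\|\le P/K$, and $\zeta$ is interior. Therefore $\|\nabla_\zeta\tilde f\|_\infty\le\epsilon'$, and

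$$\nabla_z\tilde f+Z'(z)^\top\nabla_\zeta\tilde f=\nabla_zE+Z'(z)^\top\nabla_\zeta E=\nabla f(z)+O(P/K).$$

Thus $z$ is $\epsilon$-stationary for $f$.

We apply this rule first to all the circuits, using the sum of their functions $\Psi$ from Lemma 3.4. The result is shallow. If it has depth $r\ge2$, we let $Z$ list the gates that are applied to affine functions, and we take $\Psi=\|\zeta-Z(z)\|^2$, which has depth one. This lowers the depth to $r-1$. After a bounded number of substitutions we may assume that $f$ has depth one. The number of maximizing variables is still $k$, and we again denote the tolerance by $\epsilon$.

Consider a gate in $c$ variables. Multiply it by a smooth cutoff that equals 1 on the range of its arguments, and expand the product in a Fourier series on a polynomially bounded cube. The coefficient of frequency $j\ne0$ is $O(P\|j\|^{-c-2})$. So polynomially many terms, computed by quadrature, approximate the gradient to any inverse polynomial accuracy. We obtain a field

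$$G(z)=\sum_jw_j\,h_j(w_j^\top z),\qquad \|G-\nabla f\|_\infty\le\epsilon/2\ \text{ on the box}, \tag{3.6}$$

with polynomially many rational vectors $w_j$. We continue each scalar function $h_j$ by constants outside an interval containing its arguments. These intervals, the $w_j$, the $h_j$ and their Lipschitz constants are polynomially bounded.

Let $\Pi$ be the projection onto the box, let $J=\operatorname{diag}(J_j)$, and put

$$F_1(z)=K_1J(z-\Pi z)+G(z)$$

with $K_1$ large. If $\|F_1(z)\|\le\epsilon/4$, then $\|z-\Pi z\|\le P/K_1$, and hence

$$\|J\nabla f(\Pi z)+K_1(z-\Pi z)\|_\infty\le\epsilon.$$

This shows that $\Pi z$ is $\epsilon$-stationary.

The field $G(z)-K_1J\Pi z$ is again a sum of the form (3.6). On a mesh $t_0<t_1<\cdots$ of small width $\kappa$, replace each of its scalar functions $h$ by

$$h(t_0)+\sum_l\big(h(t_{l+1})-h(t_l)\big)\,\sigma\big((t-t_l)/\kappa\big).$$

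The error is at most $P\kappa$ on all of $R$. After rounding the coefficients, we get a field

$$F_2(z)=K_1Jz+\Omega^\top D_0\,\sigma(\Omega z-b_1)-b_0$$

with $D_0$ diagonal and $\|F_2-F_1\|\le\epsilon/8$ everywhere.

Finally, take $K_2$ large and consider the equations

$$K_1Jz-K_2\Omega^\top(\zeta-\Omega z+b_1)=b_0,\qquad K_2(\zeta-\Omega z+b_1)+D_0\sigma(\zeta)=0 .$$

They have the form (3.5). Their matrix belongs to the quadratic form $K_1z^\top Jz+K_2\|\zeta-\Omega z\|^2$, so it has index $k$ and a polynomially bounded inverse. If the residual is small, the second equation gives $\|\zeta-\Omega z+b_1\|\le P/K_2$. Adding $\Omega^\top$ times the second equation to the first then gives $\|F_2(z)\|\le\epsilon/8$. □

## 4 PPAD-Completeness for Index at Least Three

We first construct an admissible function with two maximizing variables whose approximate stationary points yield targets. Put

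$$V(p)=\sum_q\beta_q(p)v(q),$$

and let $\bar V$ be its extension from Lemma 3.5. We would like a gradient to follow the signs of $V$, although $V$ has no potential. The remedy is a periodic function $H(s,w)$ whose derivative in $s$ is positive at every stationary point $w$ that does not yield a target. The idea of using one hard instance inside such a device and another outside it is due to [3, 4]. The device used there has a growing number of maximizing variables.

Call $x=(x^1,x^2)\in[0,1]^{2\nu}$ *revealing* if there is a target within distance 3, in the maximum norm, of the point $q$ for which $\Gamma(q)$ is the rounding of $x$. A revealing point yields a target in polynomial time. If $\|x-\Gamma(p)\|_\infty<\frac12$ and $\beta_q(p)>0$ for some target $q$, then $x$ is revealing.

Let $R_0\ge1$ be a polynomial bound for $\|\bar V\|_\infty$ on the cube. Let $w=(x^1,x^2,y)$, where the two variables $y\in[-R_0,R_0]^2$ are maximizing. Define

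$$\varphi^*(x,t)=\varphi(x)+\theta(t)\big(\hat d_+(x)-\varphi(x)\big)+\theta(-t)\big(\hat d_-(x)-\varphi(x)\big),$$

$$\psi_1(w)=\varphi^*(x^1,y_1)+\varphi^*(x^2,y_2),\qquad \psi_2(w)=\|y+\bar V(x^1,x^2)\|^2 .$$

We call $w$ revealing if $(x^1,x^2)$ is.

**Lemma 4.1** (i) *Let $e$ be small. If $w$ is $e$-stationary for $\psi_1$, then $\psi_1(w)\le Pe^{1/3}$. If $w$ is $e$-stationary for $-\psi_2$, then $\psi_2(w)\le e^2$.*

(ii) *There is a small $\delta$ such that $\psi_1(w)+\psi_2(w)\ge\delta$ unless $w$ is revealing.*

**Proof** (i) Consider one pair $(x,t)=(x^j,y_j)$. By symmetry let $t\ge0$, and write $\theta=\theta(t)$. Then

$$\varphi^*=(1-\theta)\varphi+\theta\hat d_+\le\hat d_+\le Pd_+ .$$

We have $\theta(1-\theta)d_+\le e$. For $0<t<1$ this follows from stationarity in $t$ and Lemma 3.2 (i), and otherwise the left-hand side is zero. So one of the three factors is at most $e^{1/3}$.

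If it is $d_+$, we are done. If it is $\theta$, then $x$ is $Pe^{1/3}$-stationary for $\varphi$, and Lemma 3.2 (ii) applies. If it is $1-\theta$, then $x$ is $Pe^{1/3}$-stationary for $\hat d_+$. Since $(\partial_ld_+)\partial_l\hat d_+\ge1$ for all $l$, this forces $d_+=0$.

For $-\psi_2$, stationarity in $y$ and the choice of $R_0$ give $|y_j+\bar V_j|\le e/2$.

(ii) Suppose that $\psi_1+\psi_2<\delta$. Lemma 3.2 (i) gives

$$\varphi^*(x,t)\ge\varphi(x)+\theta(t)d_+(x)+\theta(-t)d_-(x).$$

So there is $p$ with $\|(x^1,x^2)-\Gamma(p)\|_\infty\le\sqrt\delta$, and we may take $p_j=N$ if $y_j\ge\frac12$ and $p_j=0$ if $y_j\le-\frac12$. For small $\delta$,

$$\|y+V(p)\|_\infty\le P\sqrt\delta\le\gamma .$$

By Lemma 3.1 (ii), this excludes $|y_j|\ge\frac12$. Hence every $q$ with $\beta_q(p)>0$ satisfies $\|v(q)\|_\infty\le\frac12+2\gamma<1$, and $w$ is revealing. □

Define smooth functions of period 1 by setting, for $0\le s\le1$,

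$$a_1(s)=\theta(3s-1)-\theta(3s-2),\quad a_2(s)=\theta(3s)-\theta(3s-1),\quad a_3(s)=s-\theta(3s-1),$$

and put

$$H(s,w)=a_1(s)\psi_1(w)-a_2(s)\psi_2(w)+\delta a_3(s). \tag{4.1}$$

**Lemma 4.2** *There is a small $e_0$ such that $\partial_sH(s,w)\ge\delta/2$ whenever $w$ is $e_0$-stationary for $H(s,\cdot)$ and is not revealing.*

**Proof** For $\frac13\le s\le\frac23$, Lemma 4.1 (ii) gives

$$\partial_sH=\delta+3\theta'(3s-1)(\psi_1+\psi_2-\delta)\ge\delta .$$

For $\frac23\le s\le1$ we have $a_2=0$ and $\partial_sH=\delta+a_1'\psi_1$. Since $a_1$ is nonnegative with a bounded second derivative, $|a_1'|=O(\sqrt{a_1})$. If $a_1\le\sqrt{e_0}$, it follows that $|a_1'\psi_1|\le Pe_0^{1/4}$. Otherwise $w$ is $\sqrt{e_0}$-stationary for $\psi_1$, and Lemma 4.1 (i) gives $|a_1'\psi_1|\le Pe_0^{1/6}$. Both bounds are at most $\delta/2$ for small $e_0$.

For $0\le s\le\frac13$ we have $a_1=0$ and $\partial_sH=\delta-a_2'\psi_2$, and the same argument applies to $-\psi_2$. □

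Let $S$ be the smooth function of period 1 with $S(t)=t-\theta(4t+\frac12)$ for $|t|\le\frac12$. Fix a gate $\alpha:R\to[0,1]$ of period 1 that equals 1 within distance $\frac18$ of the integers and vanishes at distance $\frac14$ or more from them. Thus $S'=1$ wherever $\alpha<1$.

For $q\in\Lambda$, the *type* $i(q)$ is the first index that maximizes $|v_i(q)|$. Let $\varsigma(q)=\pm1$ be the sign of that component, with zero counted as positive. For a small $\eta$ and a large integer $K$, define

$$E(p,w)=\sum_{i=1}^2V_i(p)S(p_i)+\eta\sum_q\beta_q(p)\,\alpha(p_{i(q)})\,H\big(\varsigma(q)Kp_{i(q)},w\big). \tag{4.2}$$

**Lemma 4.3** *The parameters $\gamma,\eta,K$ and a small $e_1$ can be chosen so that the following holds. Suppose that no $q$ with $\beta_q(p)>0$ is a target, and that $w$ is $e_1$-stationary for $E(p,\cdot)$ and is not revealing. Then for some $j$, either $p_j>0$ and $\partial E/\partial p_j\ge\frac14$, or $p_j<N$ and $\partial E/\partial p_j\le-\frac14$.*

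**Proof** Let $\mathcal Q=\{q:\beta_q(p)>0\}$. Points outside $\mathcal Q$ do not contribute to first derivatives, because a smooth nonnegative function has zero gradient where it vanishes.

If all points of $\mathcal Q$ have the same type, let $j$ be that type. Otherwise $\mathcal Q$ has more than one point, which implies $\alpha(p_1)\alpha(p_2)=0$. In that case choose $j$ with $\alpha(p_j)=0$.

In both cases $\mathcal Q$ contains a point of type $j$. By Lemma 3.1 (i), all such points have the same sign $\varsigma$, and $\varsigma V_j(p)\ge1-\gamma\ge\frac78$. By Lemma 3.1 (ii), $p_j>0$ if $\varsigma=1$, and $p_j<N$ if $\varsigma=-1$.

Since the $\beta_q$ sum to 1, the first derivatives of $V$ are $O(\gamma)$ with an absolute constant. In both cases, differentiation of (4.2) gives

$$\varsigma\frac{\partial E}{\partial p_j}\ge|V_j(p)|S'(p_j)+\eta K\alpha(p_j)\,\partial_sH(\varsigma Kp_j,w)-O(\gamma)-P\eta, \tag{4.3}$$

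where $P$ does not depend on $K$. Fix $\gamma$, and then $\eta$, so that the last two terms have total size at most $\frac14$. Next choose $K$, a small $\alpha_0$ and $e_1$ so that

$$\eta K\delta/2\ge1+3\max|S'|,\qquad \eta K\alpha_0\max|\partial_sH|\le\tfrac14,\qquad e_1\le\eta\alpha_0e_0 .$$

If $\alpha(p_j)\ge\alpha_0$, all points of $\mathcal Q$ have type $j$. Then $E(p,\cdot)$ differs by a constant from $\eta\alpha(p_j)H(\varsigma Kp_j,\cdot)$, and Lemma 4.2 gives $\partial_sH\ge\delta/2$. If $\alpha(p_j)<\alpha_0$, the second term in (4.3) is at least $-\frac14$.

Consequently the right-hand side of (4.3) is at least $\frac34$ if $\alpha(p_j)=1$. If $\alpha(p_j)<1$, then $S'(p_j)=1$, and it is at least $\frac78-\frac14-\frac14>\frac14$. □

We can now show that Assumption A (iii) is essential to the efficiency of the method at index two.

**Theorem 4.1** *Solving tame systems (3.5) of index 2, with no sign condition on $B$, is PPAD-hard.*

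**Proof** Group the second sum in (4.2) by type and sign. Lemma 3.5 and (4.1) then give an admissible function $\bar E(X,w)$, where $X=(X^1,X^2)\in[0,1]^{2\nu}$, such that $\bar E(\Gamma(p),w)=E(p,w)$. Put

$$f(X,w)=K'\big(\varphi(X^1)+\varphi(X^2)\big)+\bar E(X,w),\qquad \epsilon=\min\{e_1/2,\ 1/8\},$$

with $K'$ large. This function is admissible and has two maximizing variables.

Let $(X,w)$ be $\epsilon$-stationary. Apply Lemma 3.3 to each $X^j$, with $\xi^j=\nabla_{X^j}\bar E(X,w)$. We obtain $p$ with $\|X-\Gamma(p)\|_\infty\le P/K'$. The second derivatives of $\bar E$ are polynomially bounded. Hence $w$ is $e_1$-stationary for $E(p,\cdot)$, and the one-sided derivatives of $(\xi^j)^\top\Gamma$ at $p_j$ differ from $\partial E(p,w)/\partial p_j$ by less than $\frac18$.

If neither $X$ nor $w$ were revealing, Lemma 4.3 would contradict Lemma 3.3. So every $\epsilon$-stationary point yields a solution of the Sperner instance. Lemma 3.6 completes the proof. □

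It remains to impose the elliptic structure. The sign condition costs one negative eigenvalue, by a symmetric version of a device of Smale [21].

**Lemma 4.4** *For each fixed $k\ge3$, a tame system of index 2 reduces to a tame system of index $k$ whose matrix has all off-diagonal entries at most $-1$.*

**Proof** Append $k-3$ independent equations $-z_i=0$. This gives a system $Bz+D\sigma(z)=b$ of index $k-1$. Let $\mathbf 1$ be the vector of ones, and put $G=I-c\mathbf 1\mathbf 1^\top$ with $c=2+\max|B_{ij}|$. One eigenvalue of $G$ is at most $-1$, and the others equal 1. Consider

$$Bz+G(z+z')+D\sigma(z)=b,\qquad G(z+z')=0 .$$

The off-diagonal entries of its matrix are at most $-1$. The substitution $(z,z')\mapsto(z,z+z')$ shows that this matrix has index $k$ and a polynomially bounded inverse. The difference of the two residuals is the original residual. □

Let $-\Delta$ be the seven-point Dirichlet Laplacian on $\{1,\dots,\ell\}^3$. It has 6 on the diagonal and $-1$ for each pair of neighboring sites. The usual factor $(\ell+1)^2$ only rescales the data. We realize a given matrix on the grid by weakly coupled regions, in the spirit of Colin de Verdière [8].

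**Lemma 4.5** *A tame system whose matrix has all off-diagonal entries at most $-1$ reduces to a tame system of the same index whose matrix is $A=-\Delta+C$ with $C$ diagonal.*

**Proof** Let the system be $Bz+D\sigma(z)=b$ with $z\in R^n$, $n\ge2$, and take $\ell=2n$. Let $U_i$ consist of the line of sites $(\cdot,2i,1)$, the line $(2i,\cdot,3)$, and the *root* $r_i=(2i,2i,2)$ that joins them. These sets are connected, disjoint and mutually nonadjacent.

For $i<j$, call $o_{ij}=(2j,2i,2)$ a *link*. Sites that are neither links nor in any $U_i$ are *unused*. The only used neighbors of $o_{ij}$ are $o_{ij}^-=(2j,2i,1)\in U_i$ and $o_{ij}^+=(2j,2i,3)\in U_j$.

Let $\kappa$ be small, so that $\kappa_{ij}=-\kappa B_{ij}$ lies in $(0,1]$ for $i<j$. Define

$$Q_1(u)=\sum_i\ \sum_{\text{edges }xx'\text{ in }U_i}(u_x-u_{x'})^2+\sum_{i<j}\frac1{\kappa_{ij}}\Big(u_{o_{ij}}-\kappa_{ij}\big(u_{o_{ij}^-}+u_{o_{ij}^+}\big)\Big)^2+\frac1{\kappa^2}\sum_{x\text{ unused}}u_x^2,$$

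$$Q(u)=Q_1(u)+\kappa\Big(\sum_iB_{ii}u_{r_i}^2+2\sum_{i<j}B_{ij}u_{o_{ij}^-}u_{o_{ij}^+}\Big)-2{\sum}'u_xu_{x'},$$

where $\sum'$ runs over the edges that meet an unused site. The products $u_{o_{ij}^-}u_{o_{ij}^+}$ cancel, and each grid edge has coefficient $-2$. So $Q(u)=u^\top Au$ for a matrix $A=-\Delta+C$.

We introduce new coordinates. Let $z_i=u_{r_i}$. Let $y$ list the differences $u_x-z_i$ for $x\in U_i\setminus\{r_i\}$, together with the expressions that are squared in the second sum of $Q_1$. Let $y'$ list the values at unused sites. This change of coordinates and its inverse are bounded by $P$, independently of $\kappa$. Since each $U_i$ is connected,

$$Q_1\ge\|y\|^2/P+\|y'\|^2/\kappa^2.$$

Hence, for small $\kappa$,

$$\begin{aligned}|Q-Q_1-\kappa z^\top Bz|&\le P\kappa\|y\|(\|z\|+\|y\|)+P\|y'\|(\|z\|+\|y\|+\|y'\|)\\&\le\tfrac12Q_1+P\kappa^2\|z\|^2 .\end{aligned} \tag{4.4}$$

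Taking $z=0$ shows that the block of $A$ on the sites other than the roots is positive definite, with inverse bounded by $P$. Let $\Sigma$ be its Schur complement, so that $z^\top\Sigma z$ is the minimum of $Q$ over $y$ and $y'$. By (4.4),

$$\|\kappa^{-1}\Sigma-B\|\le P\kappa .$$

For small $\kappa$, it follows that $\Sigma$ and $A$ have the index of $B$, and that $A^{-1}$ is polynomially bounded.

Give the root $r_i$ the nonlinear term $\kappa D_{ii}\sigma(u_{r_i})$ and the right-hand side $\kappa b_i$. At all other sites let both be zero. If the residual of this grid system is at most $\kappa^2$, elimination of the other sites gives

$$\|\kappa^{-1}\Sigma z+D\sigma(z)-b\|\le P\kappa .$$

Since $\sigma$ is bounded, this implies $\|z\|\le P$. Therefore $\|Bz+D\sigma(z)-b\|\le P\kappa$, which is below the given tolerance for small $\kappa$. □

We are now in a position to state the main result. An instance of $\mathrm{ELLIPTIC}(k)$ consists of a grid $\{1,\dots,\ell\}^3$, rational diagonal matrices $C$ and $D$, a rational vector $b$, and an integer $W$ written in unary. The entries of $C$, $D$ and $b$ are bounded by $W$ in absolute value. The matrix $A=-\Delta+C$ is nonsingular, has exactly $k$ negative eigenvalues and satisfies $\|A^{-1}\|\le W$. The task is to find $u$ with

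$$\|-\Delta u+Cu+D\sigma(u)-b\|\le1/W .$$

**Theorem 4.2** *The problem $\mathrm{ELLIPTIC}(k)$ is solvable in polynomial time for $k=0,1,2$. It is PPAD-complete for every fixed $k\ge3$.*

**Proof** For $k\ge3$, hardness follows from Theorem 4.1 and Lemmas 4.4 and 4.5, with $W$ large.

The map $u\mapsto A^{-1}(b-D\sigma(u))$ sends a box of polynomial size into itself. It has a polynomial Lipschitz constant and can be evaluated to any number of bits in polynomial time. Finding a point that such a map moves by less than a given rational tolerance is in PPAD [10, 19]. The tolerance $1/(W(W+12))$ suffices, since $\|A\|\le W+12$.

Now let $k\le2$. Assumption A holds with $m=1/W$ and with $M$ and $R$ polynomial in $W$ and $\ell$. We apply Algorithm 1 with $\epsilon=1/(2W)$, so that $T$ is polynomial. It remains to control rounding.

The grid is connected, so $\mu_1$ is simple by the Perron–Frobenius theorem. If $k=2$, then $\mu_2$ is simple as well, because $\mu_2<0<\mu_3$. Eigenvectors of simple eigenvalues of a rational symmetric matrix can be computed to any number of bits in polynomial time. An error made in an orbit is amplified by at most $3^T$. Polynomially many bits therefore give $Y$ to the accuracy required in Theorem 2.1, and give the residuals of the final orbit to within $1/(8W)$. The best computed iterate then has residual at most $1/W$. □

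## 5 Conclusion

For discretized semilinear elliptic equations with a nonsingular linear part and a bounded Lipschitz nonlinearity, uniform nonsingularity of the Jacobian is not needed for efficient global solution as long as the index is at most two. From index three on, the three-dimensional problem with variable coefficients is as hard as computing general Brouwer fixed points. The choice $\sigma=\theta$ shows that this is so even for $C^\infty$ equations whose Jacobians are symmetric, sparse, bounded and Lipschitz continuous.

The hard instances have coefficients that vary on the scale of the mesh, so the theorem makes no claim about refining the mesh for one fixed differential equation. The embedding in Lemma 4.5 also needs three space dimensions. We do not know whether the five-point scheme in the plane is hard for any fixed index, or whether the exponent 6 in Theorem 2.1 can be lowered for $k=2$.
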